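# The exact stability constant for spherical deconvolution of singular laws under finitely many algebraic rotations

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G07, 62G20, 62H11, 43A07

*Keywords:* Spherical deconvolution; Discrete errors; Singular distributions; Dictionary; Oracle inequalities; Amenability

**Abstract.** We study deconvolution on the sphere when the error takes finitely many values, each a rotation matrix with algebraic entries. Such an error may annihilate spherical harmonics, so the convolution cannot always be inverted. We prove that the best total variation stability constant between a singular law and an arbitrary law equals the best constant between finitely supported laws. When the rotations are free, it is $|1-2a_1|$, where $a_1$ is the largest error probability. When the constant is positive, we obtain an $\mathbb L_1$ oracle inequality for arbitrary dictionaries, in which sparsity means concentration on a thin set. We also obtain minimax bounds for densities that are constant outside a small neighbourhood of a compact null set, and the parametric Wasserstein rate for laws whose support has upper box dimension below two. Neither injectivity of the convolution nor incoherence of the dictionary is assumed.

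## 1. Introduction

Suppose that directions $X_1,\dots,X_N$ are drawn independently from an unknown law $P$ on the unit sphere $\mathbb S^2$, and that the data are

$$Z_i=\varepsilon_iX_i,\qquad \varepsilon_i=\xi_i\zeta_i,\qquad i=1,\dots,N. \tag{1}$$

All variables are independent and the error laws are known. The rotation $\zeta_i$ takes distinct values $g_1,\dots,g_d\in\mathbb{SO}(3)$, $d\ge2$, with probabilities $a_1\ge\dots\ge a_d>0$. The blur $\xi_i$ has a conjugation invariant law and may equal the identity. Each direction thus undergoes one of several systematic deflections, possibly followed by an isotropic scatter. The law of $\zeta_iX_i$ is

$$DP=\sum_{j=1}^d a_j\,g_jP,$$

where $gP$ is the image of $P$ under $g$. Our aim is to determine how much information $D$ destroys when $P$ is concentrated on a thin set, such as point sources, filaments or a fractal.

The existing theory rests on inverting the Fourier matrices of the error. Healy et al. [13] introduced a series estimator, and Kim and Koo [17] proved its optimality. Kerkyacharian et al. [16] and Vareschi [21] combined the inversion with needlets. Pham Ngoc and Rivoirard [19] used an overcomplete dictionary and asked whether sparsity survives the convolution. Their oracle inequality needs both the inverse matrices and a coherence assumption.

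Inversion is delicate for discrete errors. On the circle one meets small divisors, as in the boxcar problem [14]. On the sphere, sums of generic rotations are injective (see [12] and its references), but this gives no stability estimate. Spectral gap theorems [5,18] give a bounded inverse when one atom outweighs the operator formed by the others. Injectivity can also fail outright. Let $\cos\vartheta=-3/5$ and rotate

$$\text{by }\pm\vartheta\text{ about }Ox\text{ with probability }\tfrac3{16}\text{ each},\qquad \text{by }\pm\vartheta\text{ about }Oz\text{ with probability }\tfrac5{16}\text{ each}. \tag{2}$$

Then $D$ sends all the densities $1+tx_1$, $|t|\le1$, to the uniform density.

Can sparsity replace invertibility altogether? For the error (2) we shall prove that

$$\|DP-DQ\|\ge\tfrac38\,\|P-Q\|$$

in total variation, for **every singular law $P$ and every law $Q$**, and that $3/8$ is optimal. More generally, whenever the $g_j$ have algebraic entries, the optimal constant is the one for finitely supported laws. For free rotations it equals $|1-2a_1|$, so it approaches one when the error is spread evenly over many of them.

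For sets of sufficiently small dimension, estimates of this kind come from the absence of short near-relations between the rotations. This is the mechanism of the non-localization theorem of Brooks and Lindenstrauss [7]. The difficulty is to reach all null sets, including those of dimension two. Our main step shows that a reversible chain moving by finitely many algebraic rotations, with a singular stationary law, has zero asymptotic entropy in the group. Because rotations are isometries, the moves carry little information about the starting point. Positive entropy would then give exponentially many rotations under which the stationary law overlaps itself substantially. The flattening lemma of Bourgain and Gamburd [5] rules this out.

Section 2 states the stability inequalities, and Section 3 derives the oracle and minimax results. Section 4 gives examples and limitations. The proofs are in the Appendix.

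## 2. Stability of the convolution operator

### 2.1. Preliminaries about rotations and stability constants

We write $dx$ for the uniform probability on $\mathbb S^2$, $|E|$ for the measure of a set, and $\|\cdot\|_p$ for the norm of $\mathbb L_p(dx)$. Singularity always refers to $dx$. The total variation of a signed measure is $\|\sigma\|=|\sigma|(\mathbb S^2)$. On functions, $Du(x)=\sum_ja_ju(g_j^{-1}x)$.

Let $K_h$ denote averaging over open caps of radius $h$. These Markov operators are self-adjoint, and they commute with each other and with rotations. Let $F^h$ be the open $h$-neighbourhood of $F$. A *modulus* is a positive function $\omega$ with $\omega(h)\to0$ as $h\to0$. We set

$$\mathcal K(\omega)=\{F\ne\emptyset\text{ compact}:\ |F^h|\le\omega(h)\text{ for all }h>0\}.$$

Every nonempty compact null set belongs to such a class. A set of upper box dimension below two belongs to one with $\omega(h)=Mh^\alpha$, $\alpha>0$.

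Put $\mathcal S=\{1,g_1^{\pm1},\dots,g_d^{\pm1}\}$ and $B_n=\mathcal S^n$. Let $\Gamma$ be the group generated by $\mathcal S$, and let $\mu=\sum_ja_j\delta_{g_j}$.

**Definition 1.** For $1\le p<\infty$, the stability constant of the error is

$$c_p=\inf_{u\ne0}\frac{\|\mu*u\|_{\ell_p}}{\|u\|_{\ell_p}}\in[0,1],\qquad (\mu*u)(\gamma)=\sum_ja_ju(g_j^{-1}\gamma),$$

where $u:\Gamma\to\mathbb R$ has finite support.

Take two copies of $\Gamma$, called inputs and outputs. Join the input $\gamma$ to the output $g_j\gamma$ by an edge of colour $j$. We call the error *free* if this graph has no cycle. This holds when the $g_j$ are free generators of a free group, or free generators together with their inverses.

**Proposition 1.** *For a free error, $c_1=|1-2a_1|$. Moreover, if $1/p+1/q=1$,*

$$c_p\ge\|(a_2,\dots,a_d)\|_{\ell_p}-\|(a_1,\dots,a_{d-1})\|_{\ell_q}.$$

*In particular, a free error with $d\ge3$ equal weights has $c_p>0$ for all $1\le p<2$.*

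### 2.2. Stability on thin sets

**Assumption 1.** The entries of the matrices $g_1,\dots,g_d$ are algebraic numbers.

This covers rotations given by rational quaternions, or by Euler angles that are rational numbers of degrees. It restricts neither the weights nor the relations between the rotations.

**Definition 2.** A Borel set $E$ is *$(p,\eta)$-visible* if $|E|\le\eta$ and

$$c_p\|u\mathbf 1_E\|_p\le\|Du\|_p+\eta\|u\|_p\qquad\text{for all }u\in\mathbb L_p. \tag{3}$$

Inequality (3) is a robust form of the null space property of compressed sensing [9]. It will take the place of a coherence assumption.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $1\le p<\infty$ and $\eta>0$.*

*(a) For every modulus $\omega$ there is $r=r(\mu,p,\eta,\omega)>0$ such that $F^r$ is $(p,\eta)$-visible for all $F\in\mathcal K(\omega)$.*

*(b) There is $C=C(\mu,p,\eta)$ such that, for every $s\ge1$, any union of $s$ caps of radius at most $(s+1)^{-C}$ is $(p,\eta)$-visible.*

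Part (a) yields our main result.

**Theorem 2.** *Suppose that Assumption 1 holds. Every finite signed measure $\sigma$, with singular part $\sigma_{\rm sing}$, satisfies*

$$\|D\sigma\|\ge c_1\|\sigma_{\rm sing}\|.$$

*For every singular probability $P$ and every probability $Q$,*

$$\|DP-DQ\|\ge c_1\|P-Q\|. \tag{4}$$

*The constant in (4) cannot be increased, even if $P$ and $Q$ are required to have finite support.*

Thus, when $c_1>0$, the law $DP$ determines the singular part of $P$, whatever its absolutely continuous part.

The proof also shows that, under Assumption 1, $\Gamma$ acts amenably with respect to every singular quasi-invariant measure. As we recall it, Grebík and Lutz proposed in lectures to derive such a property from a conjectural lossless expansion, in connection with a question of Conley and Miller [11]. We do not prove or use that expansion property.

## 3. Oracle and minimax properties

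### 3.1. An oracle inequality for general dictionaries

Suppose that $P$ has a density $f$. Since $Z_i=\xi_i(\zeta_iX_i)$, estimating $Df$ is a deconvolution problem that involves only the blur. Let $\hat u$ be any integrable estimator of $Df$, for instance one of those in [13,16,19].

Let $\varphi_1,\dots,\varphi_K$ be arbitrary real integrable functions. For $\lambda\in\mathbb R^K$, put

$$v_\lambda=\sum_{k=1}^K\lambda_k\varphi_k,\qquad f_\lambda=1+v_\lambda-\int v_\lambda .$$

So $v_\lambda$ describes the sources, and the remaining mass forms a uniform background. We define

$$\hat\lambda\in\underset{\lambda\in\mathbb R^K}{\operatorname{argmin}}\left\{\|Df_\lambda-\hat u\|_1+\frac{c_1}2\|v_\lambda\|_1\right\}. \tag{5}$$

This criterion is convex, and its penalty level depends only on the error law.

**Theorem 3.** *Suppose that $c_1>0$. Then, for every sample,*

$$\|f_{\hat\lambda}-f\|_1\le\inf_{\lambda,E}\left\{\frac{17}{c_1}\|f_\lambda-f\|_1+8\int_{E^c}|v_\lambda|\right\}+\frac{16}{c_1}\|\hat u-Df\|_1, \tag{6}$$

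*where $\lambda$ ranges over $\mathbb R^K$ and $E$ over the $(1,c_1/20)$-visible sets. Under Assumption 1, these include the sets of Theorem 1.*

The first two terms measure approximation by combinations that are concentrated on a thin set, which the estimator does not need to know. For example, suppose that Assumption 1 holds and that $v_\lambda$ consists of $s$ needlets of levels at least $j$, where $2^j\ge(s+1)^{2C}$. Apply Theorem 1(b) to caps of radius $2^{-j/2}$ about their centres. The localization bound [16, (24)] then makes the second term at most $C_M2^{-jM}\|\lambda\|_{\ell_1}$, for every $M$.

The last term is the stochastic error, and it involves no inverse of $D$. Suppose, for instance, that a preliminary estimator satisfies $\|\tilde u-Df\|_\infty\le t$. Let $\hat u-1$ be the pointwise soft thresholding of $\tilde u-1$ at level $t$. Then $|\hat u-Df|\le\min(|Df-1|,2t)$, and subadditivity gives

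$$\|\hat u-Df\|_1\le\int\min(|f-1|,2dt).$$

Up to a factor $d$, this is the thresholding bound that one would have without the discrete error.

### 3.2. Minimax bounds

For a class $\mathcal F$ of densities, let $R_N(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p$ in model (1). Let $R_N^0(\mathcal F)$ be the same quantity when the $\zeta_i$ are removed.

**Theorem 4.** *Suppose that Assumption 1 holds and that $c_p>0$. For every modulus $\omega$ there is $r>0$ with the following property. Let $\mathcal F\subset\mathbb L_p$ be a convex, rotation invariant class of densities. Let $\mathcal F'\subset\mathcal F$ be a nonempty subclass, each member of which is constant outside $F^r$ for some $F\in\mathcal K(\omega)$. Then, for all $N$,*

$$R_N^0(\mathcal F')\le R_N(\mathcal F')\le\frac8{c_p}R_N^0(\mathcal F).$$

The set $F$ may depend on the density. As an illustration, let $p\le2$ and let $\mathcal F$ be a Sobolev ball of smoothness $\beta$. If the multipliers of the blur have modulus at least $c(1+l)^{-\nu}$, the right-hand side is $O(N^{-\beta/(2\beta+2\nu+2)})$ by [13,17]. This is the rate for the blur alone.

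For singular laws we use the Wasserstein distance $d_W$ of order one. Let $\mathbb P_N$ be the empirical law of the $Z_i$. Let $\hat P$ be a measurable minimizer of $\mathcal N(DQ-\mathbb P_N)$ over all probabilities $Q$, where

$$\mathcal N(\sigma)=\sum_{j\ge0}2^{-j}\|K_{2^{-j}}\sigma\|_1.$$

The criterion is weakly continuous in $Q$, so its minimum is attained.

**Theorem 5.** *Suppose that Assumption 1 holds, that $c_1>0$, and that there is no blur. If $\sum_j\omega(2^{-j})^{1/2}<\infty$, then*

$$\sup_{P:\ \operatorname{supp}P\in\mathcal K(\omega)}\mathbb E\,d_W(\hat P,P)\le C(\mu,\omega)\,N^{-1/2}.$$

## 4. Examples and limitations

The rotations by $\vartheta$ about $Ox$ and $Oz$ in (2) are rational and generate a free group [18]. Proposition 1 gives $c_1=1-10/16=3/8$, although $Dx_1=(3/8-\tfrac58\cdot\tfrac35)x_1=0$. This contrast can be made arbitrarily strong.

**Proposition 2.** *For every $L\ge1$ and $\eta>0$, there is a free error with rational matrices such that $c_1\ge1-\eta$ and $D$ annihilates every spherical harmonic of degree $1,\dots,L$.*

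Commuting errors behave differently. Let the $g_j$ be rotations about $Oz$, the axis used in the simulations of [19], with angles $\vartheta_j$. Let $P$ be uniform on the equator and $Q=(1+\cos m\phi)P$, where $\phi$ is the longitude. Then

$$\frac{\|DP-DQ\|}{\|P-Q\|}=\Big|\sum_ja_je^{im\vartheta_j}\Big|.$$

If $a_1\le1/2$ and $2\pi,\vartheta_1,\dots,\vartheta_d$ are rationally independent, the infimum over $m$ is zero by Kronecker's theorem.

Our results have four limitations.

1. We do not treat almost every tuple of rotations. Assumption 1 is needed for Lemma 1 below, and only there.
2. The radius in Theorem 1(a) comes from compactness and is not explicit.
3. We do not prove that every set of small measure is visible. For caps in arbitrary position we have only Theorem 1(b).
4. For free errors with equal weights, we cover the losses $\mathbb L_p$ with $p<2$, but not the quadratic loss.

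## Appendix

### A.1. Proof of Proposition 1

The lower bound is a tree version of the counting argument used for expander matrices in [4]. Root each component of the graph at an input. Every output then has one parent and $d-1$ children. Every input has at most one parent and at least $d-1$ children, joined to it by distinct colours.

Write $\mu*u=u'+u''$, where $u'$ is the contribution of the parent of each output and $u''$ that of its children. Then

$$\|u'\|_{\ell_p}\ge\|(a_2,\dots,a_d)\|_{\ell_p}\|u\|_{\ell_p},\qquad \|u''\|_{\ell_p}\le\|(a_1,\dots,a_{d-1})\|_{\ell_q}\|u\|_{\ell_p}.$$

The second bound uses Hölder's inequality and the fact that different outputs have disjoint sets of children. This proves the bound on $c_p$, and in particular $c_1\ge1-2a_1$. The triangle inequality gives $c_1\ge2a_1-1$.

For the converse, we may replace $g_j$ by $g_1^{-1}g_j$ and assume that $g_1=1$. Write $\mu=a_1(\delta_1-b)$, so that $t=\|b\|_{\ell_1}=(1-a_1)/a_1$. Take $u=\sum_{k=0}^{n-1}b^{*k}$, for which $\mu*u=a_1(\delta_1-b^{*n})$. By freeness, the positive words in $g_2,\dots,g_d$ are distinct. Hence

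$$c_1\le\frac{a_1(1+t^n)}{1+t+\dots+t^{n-1}}\longrightarrow a_1|1-t|=|1-2a_1|.\qquad\square$$

### A.2. Proof of Theorem 1

Assumption 1 is in force throughout this subsection. We equip $\mathbb{SO}(3)$ with the bi-invariant distance given by the angle of $g^{-1}g'$. For $u$ finitely supported on $\Gamma$, let $\|u\|_*$ be the norm of convolution by $u$ on $\ell_2(\Gamma)$.

**Lemma 1.** *There is $C_0\ge1$ such that, for all $n\ge1$, the following hold.*

*(i) For $x,y\in\mathbb S^2$, the set $\{w\in B_n:\operatorname{dist}(wx,y)\le e^{-C_0n}\}$ lies in a left coset of an abelian subgroup of $\Gamma$.*

*(ii) If $u$ is supported in $B_n$, then $\|u\|_*\le C_0n^{C_0}\|u\|_{\ell_2}$.*

*(iii) If $u\ge0$ and $\Lambda$ is an abelian subgroup, then $\sum_{\gamma\in w\Lambda}u(\gamma)\le\|u\|_*$ for every $w\in\Gamma$.*

**Proof.** (i) The entries of the generators lie in a number field $\Bbbk\subset\mathbb R$. For some integer $b\ge1$ and all $w\in B_n$, the entries of $b^n(w-I)$ are algebraic integers whose conjugates are bounded by $C^n$. A nonzero algebraic integer has norm at least one in absolute value. Hence $\operatorname{dist}(w,1)\ge e^{-C'n}$ for every $w\in B_n\setminus\{1\}$.

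Fix $w_0$ in the set of (i). For each $w$ in this set, $w_0^{-1}w\in B_{2n}$ moves $x$ by at most $2e^{-C_0n}$. It is therefore within that distance of the stabilizer of $x$, which is abelian. The commutator of two such elements lies in $B_{8n}$ and is within $8e^{-C_0n}$ of the identity. It is trivial if $C_0$ is large enough.

(ii) This is the rapid decay property. We use Chatterji's theorem [8]: the inequality in (ii) holds for any discrete cocompact subgroup of a finite product of isometry groups of proper Gromov hyperbolic spaces, acting cocompactly on their product.

The group $\Gamma$ lies in $\Gamma'=\mathrm{SO}_3(\mathcal O_T)$, where $\mathcal O_T$ is the ring of $T$-integers of $\Bbbk$ for a finite set $T$ of places containing the archimedean ones. Since $\Bbbk\subset\mathbb R$, the sum of three squares is anisotropic over $\Bbbk$. So $\Gamma'$ is a cocompact lattice in $\prod_{v\in T}\mathrm{SO}_3(\Bbbk_v)$; see [20, Chapter 5]. Each noncompact factor is $\mathrm{PGL}_2(\Bbbk_v)$, which acts faithfully, properly and cocompactly on hyperbolic three-space or on a locally finite tree. Thus $\Gamma'$ is finite or covered by the theorem. The inequality passes to its finitely generated subgroup $\Gamma$.

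(iii) If $(\Phi_k)$ is a Følner sequence in $\Lambda$, then $\langle u*\mathbf 1_{\Phi_k},\mathbf 1_{w\Phi_k}\rangle/\#\Phi_k$ tends to the sum in question. $\square$

Let $\pi_l$ be the representation of $\mathbb{SO}(3)$ on the harmonics of degree $l$. Let $\Theta_\delta$ be the uniform density on the ball of radius $\delta$ about the identity, and write $\tau_\delta=\tau*\Theta_\delta$. We use the following result of Bourgain and Gamburd [5], in the form given by Benoist and de Saxcé [3, Section 2].

**Flattening lemma.** *For $\alpha,\kappa>0$ there is $\epsilon>0$ such that the following holds for all small $\delta$. Let $\tau$ be a symmetric probability on $\mathbb{SO}(3)$ with $\|\tau_\delta\|_2^2\ge\delta^{-\alpha}$. Suppose that $\tau*\tau(H^\rho)\le\delta^{-\epsilon}\rho^\kappa$ for all $\rho\ge\delta$ and all proper closed connected subgroups $H$. Then $\|\tau_\delta*\tau_\delta\|_2\le\delta^\epsilon\|\tau_\delta\|_2$.*

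The next lemma follows the scheme of [5]; see also [6]. We need a bound that is exponential in $n$ and uniform over sets of words.

**Lemma 2.** *For every $h>0$ there are $\theta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\tau$ is uniform on a subset of $B_n$ with at least $e^{2hn}$ elements, then*

$$\limsup_{l\to\infty}\|\pi_l(\tau)\|\le e^{-\theta n}.$$

**Proof.** Let $\sigma=\check\tau*\tau$, where $\check\tau(w)=\tau(w^{-1})$. It is symmetric and supported in $B_{2n}$. By Lemma 1(ii), $\|\sigma\|_*\le e^{-hn}$ for $n\ge n_0$. Fix such an $n$, and put

$$\kappa=\frac h{2C_0},\qquad\delta=\frac1{2l},\qquad k=\left\lceil\frac{\log(1/\delta)}n\right\rceil.$$

We claim that for all $m\ge k$, $\rho\ge\delta$, $g\in\mathbb{SO}(3)$ and all proper closed connected subgroups $H$,

$$\sigma^{*m}(gH^\rho)\le e^{hn}\rho^\kappa. \tag{7}$$

Let $k'=\lfloor\log(1/\rho)/(2C_0n)\rfloor\le k$. If $k'\le0$, the right-hand side of (7) is at least one. Otherwise, since $H$ fixes a point of the sphere, Lemma 1(i) puts $B_{2nk'}\cap gH^\rho$ in a coset of an abelian subgroup. By Lemma 1(iii),

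$$\sigma^{*k'}(gH^\rho)\le e^{-hnk'}\le e^{hn}\rho^\kappa.$$

This bound is uniform in $g$, so it is preserved by convolution on the left with $\sigma^{*(m-k')}$. This proves (7).

Let $\epsilon$ be given by the flattening lemma for $\alpha=1/2$ and this $\kappa$, and put $J=\lceil4/\epsilon\rceil$. Neither depends on $n$ or $\tau$. For large $l$ we have $e^{hn}\le\delta^{-\epsilon}$, so every $\sigma^{*2^jk}$ satisfies the subgroup hypothesis.

Since $\Theta_\delta$ is central and $\Theta_\delta\le C\,\Theta_\delta*\Theta_\delta$, each doubling multiplies $\|(\sigma^{*2^jk})_\delta\|_2$ by at most $C\delta^\epsilon\le\delta^{\epsilon/2}$, as long as its square exceeds $\delta^{-1/2}$. These norms are nonincreasing in $j$ and bounded by $C\delta^{-3/2}$. Therefore

$$\|(\sigma^{*2^Jk})_\delta\|_2^2\le\delta^{-1/2}.$$

The operator $\pi_l(\Theta_\delta)$ is a scalar of modulus at least $1/2$, because $\|\pi_l(g)-I\|\le l\operatorname{dist}(g,1)$. Also $\pi_l(\sigma)=\pi_l(\tau)^*\pi_l(\tau)$. Plancherel's formula on $\mathbb{SO}(3)$ now gives

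$$\frac{2l+1}4\,\|\pi_l(\tau)\|^{2^{J+2}k}\le(2l)^{1/2}.$$

Letting $l\to\infty$ proves the lemma with $\theta=2^{-J-3}$. $\square$

Let $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity.

**Lemma 3.** *Let $h,\theta,n_0$ be as in Lemma 2, and let $P$ be a singular probability. For $n\ge n_0$,*

$$\#\{w\in B_n:\operatorname{aff}(wP,P)>e^{-\theta n}\}<e^{2hn}.$$

**Proof.** Suppose not, and let $\tau$ be uniform on this set. The functions $v_t=\sqrt{K_tP}$ are unit vectors of $\mathbb L_2$. Since $P$ is singular, they tend to zero almost everywhere as $t\to0$, hence weakly.

A Markov operator cannot decrease the affinity, so $\operatorname{aff}(wP,P)\le\langle v_t(w^{-1}\cdot),v_t\rangle$. Average over $\tau$ and let $t\to0$. The component of $v_t$ in each fixed degree tends to zero, so

$$e^{-\theta n}<\int\operatorname{aff}(wP,P)\,d\tau(w)\le\limsup_{l\to\infty}\|\pi_l(\tau)\|.$$

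This contradicts Lemma 2. $\square$

We now attach a Markov chain to any probability $P_0$ on a compact set $F$. Define $(Y_0,G_1)\in\mathbb S^2\times\mathcal S$ by

$$\mathbb P(Y_0\in dx,\ G_1=g)=\frac{(P_0+g^{-1}P_0)(dx)}{2\,\#\mathcal S}. \tag{8}$$

This law is invariant under $(x,g)\mapsto(gx,g^{-1})$. In the rest of this subsection, $P$ denotes the law of $Y_0$; it is carried by $\mathcal SF$. Let $q(x,\cdot)$ be the conditional law of $G_1$ given $Y_0=x$.

At step $k$, draw $G_k$ from $q(Y_{k-1},\cdot)$ and set $Y_k=G_kY_{k-1}$. Put $W_n=G_n\cdots G_1$. The chain, together with its labels, is stationary and reversible. In particular, $(Y_n,W_n^{-1})$ has the same law as $(Y_0,W_n)$.

We write $\mathsf H$, $\mathsf I$ and $\mathsf{KL}$ for entropy, mutual information and Kullback–Leibler divergence.

**Lemma 4.** *(a) If $|F|=0$, then $\mathsf H(W_n)=o(n)$.*

*(b) If $F$ is covered by $s$ closed caps of radius $e^{-C_0n}/2$, then $\mathsf H(W_n)\le2\log(s\,\#\mathcal S\,C_0n^{C_0})$.*

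**Proof.** (a) We first show that

$$\mathsf I(W_n;Y_0)=o(n). \tag{9}$$

Fix $\epsilon>0$. There is a continuous, strictly positive transition function $\tilde q$ such that

$$\mathbb E\log\frac{q(Y_0,G_1)}{\tilde q(Y_0,G_1)}\le\epsilon.$$

Indeed, choose $t>0$ with $-\log(1-t)<\epsilon$. Take $\tilde q=(1-t)q'+t/\#\mathcal S$, where $q'$ is a continuous map into the probability simplex that is close enough to $q$ in $\mathbb L_1(P)$.

Let $Q_x$ and $\tilde Q_x$ be the laws of $(G_1,\dots,G_n)$ for the chains started at $x$ and driven by $q$ and $\tilde q$. By stationarity,

$$\int\mathsf{KL}(Q_x\|\tilde Q_x)\,dP(x)\le\epsilon n.$$

Choose $\rho$ such that each function $\log\tilde q(\cdot,g)$ varies by at most $\epsilon$ over distance $\rho$. Let $y_1,\dots,y_M$ be a $\rho$-net of the sphere. Two points moved by the same rotations stay at the same distance. Consequently,

$$\bar Q:=\frac1M\sum_{i=1}^M\tilde Q_{y_i}\ge\frac{e^{-\epsilon n}}M\,\tilde Q_x\qquad\text{for every }x.$$

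It follows that

$$\mathsf I(W_n;Y_0)\le\mathsf I(G_1,\dots,G_n;Y_0)\le\int\mathsf{KL}(Q_x\|\bar Q)\,dP(x)\le\log M+2\epsilon n.$$

Since $M$ does not depend on $n$, this proves (9).

Next, let $P_w$ be the law of $Y_0$ given $W_n=w$. The corresponding conditional law of $Y_n$ is $wP_w$. Jensen's inequality under $wP_w$ gives

$$-\log\operatorname{aff}(wP,P)\le\tfrac12\mathsf{KL}(wP_w\|wP)+\tfrac12\mathsf{KL}(wP_w\|P).$$

The two divergences have means $\mathsf I(W_n;Y_0)$ and $\mathsf I(W_n;Y_n)$, which are equal by reversibility. By (9),

$$\mathbb E[-\log\operatorname{aff}(W_nP,P)]=o(n).$$

Fix $h>0$. The law $P$ is singular, and Markov's inequality shows that $W_n$ lies in the set of Lemma 3 with probability $1-o(1)$. Hence

$$\mathsf H(W_n)\le\log2+2hn+o(1)\,n\log\#\mathcal S.$$

As $h$ is arbitrary, (a) follows.

(b) Both $Y_0$ and $Y_n$ lie in a union of $s\,\#\mathcal S$ caps of the given radius. So $W_n$ sends one centre to within $e^{-C_0n}$ of another. For a fixed pair of centres, let $\mathcal A$ be the set of elements of $B_n$ that do so. The three parts of Lemma 1 give

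$$\#\mathcal A\le\|\mathbf 1_{\mathcal A}\|_*\le C_0n^{C_0}(\#\mathcal A)^{1/2}.$$

Thus $W_n$ takes at most $(s\,\#\mathcal S\,C_0n^{C_0})^2$ values. $\square$

A *kernel* is a continuous map $x\mapsto m_x$ from $\mathbb S^2$ to the probabilities on some fixed ball $B_n$. Its *defect* is the continuous function

$$\partial m(x)=\sum_{g\in\mathcal S}\sum_{w\in\Gamma}|m_{gx}(w)-m_x(wg)|.$$

The next lemma combines the entropy criterion of [15], in the quantitative form used in [2], with a convexity argument from the theory of amenable groupoids [1].

**Lemma 5.** *Let $F$ be compact and $\epsilon>0$. Suppose that for every probability $P_0$ on $F$ there is an $n$ such that*

$$2\,\#\mathcal S\left(\frac2n+\sqrt{\frac{2\mathsf H(W_n)}n}\right)<\epsilon. \tag{10}$$

*Then some kernel satisfies $\partial m<\epsilon$ everywhere on $F$.*

**Proof.** Fix $P_0$ and such an $n$. Let $m_x^k$ be the law of $W_k$ for the chain started at $x$, and put $h_k=\mathsf H(W_k\mid Y_0)$. Given $(Y_0,G_1)$, the element $W_kG_1^{-1}$ has law $m^{k-1}_{Y_1}$. By stationarity,

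$$\mathsf I(W_k;G_1\mid Y_0)=h_k-h_{k-1}.$$

Pinsker's inequality then yields

$$\mathbb E\sum_w|m^{k-1}_{Y_1}(w)-m^k_{Y_0}(wG_1)|\le\sqrt{2(h_k-h_{k-1})}.$$

Put $m_x=n^{-1}\sum_{k=1}^nm_x^k$. Summing over $k$ and using the Cauchy–Schwarz inequality, with $h_0=0$ and $h_n\le\mathsf H(W_n)$, we get

$$\mathbb E\sum_w|m_{Y_1}(w)-m_{Y_0}(wG_1)|\le\frac2n+\sqrt{\frac{2\mathsf H(W_n)}n}.$$

Both $Y_0$ and $Y_1$ have law $P$. We may therefore replace $m$ by a continuous approximation in $\mathbb L_1(P)$, at an arbitrarily small cost. By (8) and (10), we obtain a kernel with

$$\int\partial m\,dP_0<\epsilon. \tag{11}$$

Kernels form a convex set, and $m\mapsto\partial m$ is pointwise convex. So the set $\mathcal C$ of functions in $C(F)$ that dominate some defect is convex. If the lemma failed, $\mathcal C$ would be disjoint from the open convex set $\{\phi:\max_F\phi<\epsilon\}$. The Hahn–Banach theorem would separate them by a nonzero measure that is bounded above on the second set, and hence positive. After normalization, this is a probability $P_0$ with $\int\partial m\,dP_0\ge\epsilon$ for every kernel, contradicting (11). $\square$

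The last lemma is a transference argument in the spirit of [10].

**Lemma 6.** *Let $R\ge1$ be an integer and $E$ a Borel set. If a kernel satisfies $\partial m\le1/R$ on $B_RE$, then (3) holds with $\eta=2R^{-1/p}$.*

**Proof.** Suppose first that $u$ vanishes outside $B_RE$. For $y\in\mathbb S^2$, define a finitely supported function on $\Gamma$ by

$$U_y(\gamma)=u(\gamma y)\,m_{\gamma y}(\gamma^{-1})^{1/p}.$$

Then $(\mu*U_y)(\gamma)=V(\gamma y,\gamma^{-1})$, where

$$V(z,w)=\sum_ja_j\,u(g_j^{-1}z)\,m_{g_j^{-1}z}(wg_j)^{1/p}.$$

The map $(y,\gamma)\mapsto(\gamma y,\gamma^{-1})$ preserves the product of $dx$ and counting measure. Hence $\int\|U_y\|_{\ell_p}^p\,dy=\|u\|_p^p$, and the definition of $c_p$ gives

$$c_p\|u\|_p\le\|V\|_{\mathbb L_p(\mathbb S^2\times\Gamma)}.$$

Compare $V$ with $Du(z)\,m_z(w)^{1/p}$, whose norm is $\|Du\|_p$. Since $|a^{1/p}-b^{1/p}|^p\le|a-b|$, their difference has norm at most

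$$\sum_ja_j\Big(\int|u(x)|^p\sum_w|m_x(wg_j)-m_{g_jx}(w)|\,dx\Big)^{1/p}\le R^{-1/p}\|u\|_p.$$

Therefore

$$c_p\|u\|_p\le\|Du\|_p+R^{-1/p}\|u\|_p. \tag{12}$$

For general $u$, put $\chi=(1-\ell/R)_+$, where $\ell(x)=\inf\{k\ge0:x\in B_kE\}$. This function equals one on $E$ and vanishes outside $B_RE$. It also satisfies $|\chi(gx)-\chi(x)|\le1/R$ for $g\in\mathcal S$. Thus $\|D(\chi u)\|_p\le\|Du\|_p+R^{-1}\|u\|_p$. Applying (12) to $\chi u$ proves the lemma. $\square$

We can now prove Theorem 1. Choose $R$ with $2R^{-1/p}\le\eta$.

(a) If $F$ is compact and null, so is $B_RF$. Lemmas 4(a) and 5 give a kernel with $\partial m<1/R$ on $B_RF$, and hence on a neighbourhood of it. By Lemma 6, $F^{2r_F}$ is $(p,\eta)$-visible for some $r_F>0$.

The class $\mathcal K(\omega)$ is closed in the Hausdorff metric. Indeed, if $F_n\to F$ and $h'<h$, then $F^{h'}\subset F_n^h$ for large $n$, and we let $h'\uparrow h$. So $\mathcal K(\omega)$ is compact. Cover it by finitely many Hausdorff balls with centres $F$ and radii $r_F$, and let $r$ be the smallest of these radii. Since subsets of visible sets are visible, this $r$ works for the whole class.

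(b) If $E$ is a union of $s$ closed caps, then $B_RE$ is a union of at most $s\,\#B_R$ caps of the same radii. Take $n=\lceil A\log(s+1)\rceil$. If the radii are at most $e^{-C_0n}/2$, Lemma 4(b) applies to $B_RE$. It gives (10) with $\epsilon=1/R$, provided $A$ is large enough, independently of $s$. For $C$ large, radii at most $(s+1)^{-C}$ meet this requirement and also give $|E|\le\eta$. Lemmas 5 and 6 complete the proof. $\square$

### A.3. Proof of Theorem 2

Let $\sigma$ be carried by a compact null set $F$, and let $\eta>0$. For small $h$, Theorem 1(a) shows that $K_h\sigma$ vanishes outside a $(1,\eta)$-visible set. Hence

$$(c_1-\eta)\|K_h\sigma\|_1\le\|K_hD\sigma\|_1\le\|D\sigma\|.$$

As $h\to0$, weak convergence and contractivity give $\|K_h\sigma\|_1\to\|\sigma\|$. Letting $\eta\to0$, we obtain $\|D\sigma\|\ge c_1\|\sigma\|$. By inner regularity, this extends to every singular $\sigma$. The operator $D$ preserves both singularity and absolute continuity, so the first assertion follows.

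Now decompose $Q=Q_{\rm sing}+Q_{\rm ac}$. Since $D$ preserves the mass of positive measures and $c_1\le1$,

$$\|DP-DQ\|=\|D(P-Q_{\rm sing})\|+\|Q_{\rm ac}\|\ge c_1\|P-Q\|.$$

For optimality, choose $y$ and $y'$ in different orbits of $\Gamma$, both with trivial stabilizer. This is possible because $\Gamma$ is countable and a nontrivial rotation fixes only two points. For finitely supported $u\ne0$, the measure

$$\sigma=\sum_\gamma u(\gamma)(\delta_{\gamma y}-\delta_{\gamma y'})$$

is a multiple of a difference of finitely supported probabilities. It satisfies $\|D\sigma\|/\|\sigma\|=\|\mu*u\|_{\ell_1}/\|u\|_{\ell_1}$. $\square$

### A.4. Proof of Theorem 3

Fix $\lambda$ and a $(1,c_1/20)$-visible set $E$. Put

$$\Delta=v_{\hat\lambda}-v_\lambda,\qquad \Delta_0=\Delta-\int\Delta=f_{\hat\lambda}-f_\lambda,$$

so that $\|\Delta_0\|_1\le2\|\Delta\|_1$. Let $e=\|Df_\lambda-\hat u\|_1$, $\hat e=\|Df_{\hat\lambda}-\hat u\|_1$ and $b=\int_{E^c}|v_\lambda|$.

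Use $|v_{\hat\lambda}|\ge|v_\lambda|-|\Delta|$ on $E$, and $|v_{\hat\lambda}|\ge|\Delta|-|v_\lambda|$ outside $E$. Then (5) gives

$$\|\Delta\|_1+\frac2{c_1}\hat e\le2\|\Delta\mathbf 1_E\|_1+2b+\frac2{c_1}e.$$

By (3) applied to $\Delta_0$, and since $|E|\le1/20$,

$$\|\Delta\mathbf 1_E\|_1\le\|\Delta_0\mathbf 1_E\|_1+|E|\,\|\Delta\|_1\le\frac{e+\hat e}{c_1}+\frac14\|\Delta\|_1.$$

Combining these bounds gives $\|\Delta\|_1\le4b+8e/c_1$, and so $\|\Delta_0\|_1\le8b+16e/c_1$. Finally, $e\le\|f_\lambda-f\|_1+\|\hat u-Df\|_1$. The triangle inequality yields (6). $\square$

### A.5. Proof of Theorem 4

By conjugation invariance, $\zeta\xi X$ and $\xi\zeta X$ have the same law. Model (1) can therefore be simulated from the model without $\zeta$, which proves the first inequality.

Take $r$ from Theorem 1(a), with modulus $2\omega$ and $\eta=c_p/4$. For $f,f'\in\mathcal F'$, the difference $\Delta=f-f'$ has mean zero. It equals a constant $t$ outside a $(p,\eta)$-visible set $E$, and $|E|\le1/2$. Since $|t|\,|E^c|=|\int_E\Delta|$, Hölder's inequality gives $\|\Delta\mathbf 1_{E^c}\|_p\le\|\Delta\mathbf 1_E\|_p$. Then (3) implies

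$$\|f-f'\|_p\le\frac4{c_p}\|Df-Df'\|_p.$$

The data form a sample from the model without $\zeta$, with target density $Df\in\mathcal F$. Let $\hat u$ be any estimator for that model. Choose $\hat f$ in a countable dense subset of $\mathcal F'$ so as to minimize $\|D\hat f-\hat u\|_p$ up to $\epsilon$. Then

$$\|\hat f-f\|_p\le\frac4{c_p}\big(2\|\hat u-Df\|_p+\epsilon\big).$$

Take expectations and the supremum over $f$, optimize over $\hat u$, and let $\epsilon\to0$. $\square$

### A.6. Proof of Theorem 5

Write $F=\operatorname{supp}P$ and $T_j=K_{2^{-j}}$. Take $r$ from Theorem 1(a) with $p=1$ and $\eta=c_1/4$, and choose $j_0\ge0$ with $2^{-j_0}\le r$.

Let $Q$ be any probability and $j\ge j_0$. The function $\Delta=T_j(P-Q)$ has mean zero, and its positive part vanishes outside $F^r$. Hence $\|\Delta\|_1\le2\|\Delta\mathbf 1_{F^r}\|_1$, and (3) gives

$$\|T_j(P-Q)\|_1\le\frac4{c_1}\|T_j(DP-DQ)\|_1. \tag{13}$$

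A $1$-Lipschitz function $\phi$, normalized so that $\|\phi\|_\infty\le\pi$, has the uniformly convergent expansion

$$\phi=T_{j_0}T_{j_0+1}\phi+\sum_{j>j_0}T_j(T_{j+1}-T_{j-1})\phi.$$

Here $\|(T_{j+1}-T_{j-1})\phi\|_\infty\le3\cdot2^{-j}$. Kantorovich duality, (13) and the definition of $\hat P$ give

$$d_W(\hat P,P)\le\frac{4\pi\,2^{j_0}}{c_1}\,\mathcal N(D\hat P-DP)\le\frac{8\pi\,2^{j_0}}{c_1}\,\mathcal N(\mathbb P_N-DP).$$

The variance of $T_j\mathbb P_N(x)$ is at most $C4^j\,T_jDP(x)/N$. The density $T_jDP$ vanishes outside a set of measure at most $d\,\omega(2^{-j})$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathcal N(\mathbb P_N-DP)\le C\sqrt{\frac dN}\sum_{j\ge0}\omega(2^{-j})^{1/2}.\qquad\square$$

### A.7. Proof of Proposition 2

We first show that free families of rational rotations are dense among tuples of any given length. The free group in (2) contains an infinite free family $u,v,t_1,t_2,\dots$. After passing to a subsequence, $(t_k)$ converges, so $b_k=t_{2k}^{-1}t_{2k+1}\to1$. The group $\langle u,v\rangle$ is dense, because every proper closed subgroup of $\mathbb{SO}(3)$ is virtually abelian. Any tuple can thus be approximated by elements $w_jb_{k_j}$, with $w_j\in\langle u,v\rangle$ and distinct $k_j$. These elements are free, as one sees by mapping $u$ and $v$ to the identity.

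Now let $\Pi(g)=(\pi_l(g))_{1\le l\le L}$. Its Haar mean is zero, and Haar measure has full support. So zero lies in the interior of the convex hull of $\Pi(\mathbb{SO}(3))$, relative to its real linear span. It therefore lies in the interior of the convex hull of finitely many points $\Pi(g)$, and this persists under small perturbations of these rotations.

Take $k$ copies of this finite set and perturb them jointly into a free rational family. Each copy carries a probability under which $\Pi$ has mean zero. The average of these $k$ probabilities annihilates the degrees $1,\dots,L$, and its largest weight is at most $1/k$. Proposition 1 gives $c_1\ge1-2/k$. $\square$
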